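# Exact Criteria for Cut-Based Edge Contraction in the Prize-Collecting Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rehfeldt, Koch and Maher gave a sufficient condition for including an edge in a prize-collecting Steiner tree, based on one cut and two shortest paths. We replace it by a criterion that uses the whole graph and any number of cuts. The criterion is necessary and sufficient for the inclusion to remain valid whenever prizes are raised and edges respecting the cut bounds are added. It strictly contains their theorem and the later implied-profit contraction test for Steiner trees.

For a single cut with two given disjoint sides, the criterion becomes a choice between three inequalities, and deciding it is NP-complete. Nevertheless, for fixed $k$, a polynomial-time test finds every inclusion certified by subtrees of the two sides with at most $k$ branch vertices each. Restricted to a given tree, the criterion can be decided in polynomial time with all cuts used together.

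## 1 Introduction

In the *prize-collecting Steiner tree problem* (*PCSTP*) one seeks a tree that minimizes the cost of its edges plus the prizes of the vertices it misses. With sufficiently large prizes on the terminals, this is the *Steiner tree problem in graphs* (*SPG*). Exact solvers for both problems depend on reduction tests. Among these, *inclusion tests* find edges that can be contracted.

For the SPG, the classical inclusion tests are the nearest special vertex test of Duin and Volgenant [2] and its fast variants [3]. Rehfeldt, Koch and Maher [6, Theorem 6] extended this approach to the PCSTP. Rehfeldt and Koch later strengthened it in two ways. In [4] they introduced distances that collect the prizes along a walk. These are NP-hard to compute and can be used to improve the tests of [6]. In [5] they obtained a stronger contraction test for the SPG by crediting walks with *implied profits*. All of these conditions are only sufficient.

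This paper determines how far such tests can go. We consider inclusions that stay valid when prizes are raised and edges respecting the cut bounds are added, and we characterize them exactly (Theorem 3). For one cut and two disjoint sides, the characterization has an explicit form (Theorem 7). Although it is NP-hard to check, it gives two polynomial-time tests. The first matches all certificates within the two sides that consist of trees with a bounded number of branch vertices (Theorem 11). The second uses all cuts at once and is exact on a given tree (Theorem 12). Section 4 derives the earlier tests and shows that the improvement is strict.

The optimality statements concern only this class of tests. They do not cover bound-based tests, or tests that exploit the absence of prizes.

## 2 The Prize-Collecting Steiner Tree Problem

An instance $P$ consists of a connected graph $G=(V,E)$, costs $c:E\to\mathbb Q_{>0}$ and weights $p:V\to\mathbb Q$. Parallel edges are allowed. A *solution* is a nonempty tree $S\subseteq G$, of cost
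$$C(S):=c(E(S))+p(V\setminus V(S)).$$
The usual PCSTP has $p\ge0$, and its vertices of positive weight are called *terminals*. We admit negative weights because they permit additional contractions.

Set $n:=|V|$ and $m:=|E|$. We write $d$ for the shortest path distance, $E[X]$ for the edges with both ends in $X$, and $\delta(W)$ for the edges with exactly one end in $W$. Running times count arithmetic operations.

The result to be improved is the following.

**Theorem 1** ([6, Theorem 6]). *Let $p\ge0$, and let $t_i\in W$ and $t_j\notin W$ be terminals. Let $e=\{v,w\}\in\delta(W)$ with $v\in W$, assume $|\delta(W)|\ge2$, and let $\beta$ be the least cost in $\delta(W)\setminus\{e\}$. Suppose that*
$$d(t_i,v)+c_e+d(w,t_j)\le\min\{\beta,p_{t_j}\},\qquad d(t_i,v)+c_e\le p_{t_i}.\tag{1}$$
*Then every solution containing $t_i$, $v$ or $w$ can be replaced by one of no greater cost that contains $t_i$ and $e$.*

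### 2.1 An Exact Inclusion Criterion

A *cut system* $(M,\beta)$ consists of a set $M\subseteq E$ and numbers $\beta_f\ge c_f$ for $f\in M$, such that each $f\in M$ lies in a cut whose other edges cost at least $\beta_f$.

Let $b_f$ be the least $\tau$ such that the ends of $f$ are connected in $G-f$ by edges of cost at most $\tau$. The required cut exists if and only if $\beta_f\le b_f$. The strongest cut system is therefore $M=\{f\mid b_f\ge c_f\}$ with $\beta=b$. For a bridge, $b_f=\infty$ is replaced by a sufficiently large number.

The *bonus* of an edge is $D_f:=\beta_f-c_f$ if $f\in M$, and $D_f:=0$ otherwise. For an edge incident to an SPG terminal, $b_f-c_f$ is the quantity behind the implied profits of [5]. The first lemma shows that the bonuses of arbitrary edges can be collected simultaneously. Put $\bar c:=c+D$, and let $\operatorname{mst}_c(X)$ be the cost of a minimum spanning tree of $G[X]$.

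**Lemma 2.** *If $G[X]$ is connected, then $\operatorname{mst}_c(X)=\operatorname{mst}_{\bar c}(X)-D(E[X])$.*

*Proof.* Let $\kappa_c(\tau)$ be the number of components of the graph on $X$ formed by the edges of cost at most $\tau$. Kruskal's algorithm gives the standard formula
$$\operatorname{mst}_c(X)=\int_0^\infty(\kappa_c(\tau)-1)\,d\tau.\tag{2}$$
An edge $f\in E[X]$ with $c_f\le\tau<\bar c_f$ is a bridge of that graph, since the other edges of its cut cost more than $\tau$. Hence $\kappa_{\bar c}(\tau)-\kappa_c(\tau)$ is the number of these edges. Integration proves the claim. □

Let $\emptyset\ne X\subseteq V$, where $G[X]$ need not be connected. An *augmentation* of $X$ is a pair $(N,F)$ such that $\emptyset\neq N\subseteq V\setminus X$ and $F$ is a spanning tree of the graph obtained from $G[X\cup N]$ by shrinking $X$ to one vertex. Thus $F$ consists of disjoint trees covering $N$, each joined to $X$ by one edge. Its *gain* is
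$$\begin{aligned}g(N,F)&:=p(N)-c(F)+D\big(E[X\cup N]\setminus(E[X]\cup F)\big)\\&\phantom{:}=p(N)-\bar c(F)+D\big(E[X\cup N]\setminus E[X]\big).\end{aligned}\tag{3}$$
We call $X$ *closed* if all its augmentations have negative gain.

An *extension* of $P$ is an instance obtained by adding edges and raising weights in such a way that $(M,\beta)$ remains a cut system. In particular, $P$ is an extension of itself. A vertex $z$ *implies* an edge $e$ if, for every solution $S$ containing $z$, there is a solution $S'$ with $V(S')\supseteq V(S)$, $e\in E(S')$ and $C(S')\le C(S)$.

**Theorem 3.** *Fix a cut system of $P$, and let "closed" refer to $P$.*

*a) For every solution $S$ of an extension, there is a solution $S'$ of that extension such that $V(S')\supseteq V(S)$, $C(S')\le C(S)$, and $V(S')$ is closed.*

*b) For every closed set $X$, there is an extension in which all optimal solutions have vertex set $X$.*

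*c) A vertex $z$ implies $e=\{v,w\}\in M$ in every extension if and only if every closed set containing $z$ contains $v$ and $w$.*

*Proof.* a) Suppose that $X=V(S)$ has an augmentation $(N,F)$ of nonnegative gain. In the extension,
$$\operatorname{mst}_{\bar c}(X\cup N)\le\operatorname{mst}_{\bar c}(X)+\bar c(F).$$
By Lemma 2, and since weights have only increased, a minimum spanning tree on $X\cup N$ is a solution of cost at most $C(S)-g(N,F)$. Repeat until the vertex set is closed.

b) For distinct $x,y\in X$, let $\lambda(x,y)$ be the least $\tau$ such that $x$ and $y$ are connected in $G$ by edges with $\bar c\le\tau$. Add an edge $\{x,y\}$ of cost $\lambda(x,y)$ for every such pair. Then raise the weights on $X$ until every optimal solution contains $X$.

First, we verify that this is an extension. Suppose that the ends of some $f\in M$ are joined by a path that avoids $f$ and has only edges cheaper than $\beta_f$. Replace each new edge on it by a path in $G$ with $\bar c<\beta_f$. These paths avoid $f$, because $\bar c_f=\beta_f$. The result is a walk in $G-f$ between the ends of $f$ whose edges are all cheaper than $\beta_f$, a contradiction.

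Next, let $X\cup N$ be the vertex set of a solution, with $\emptyset\ne N\subseteq V\setminus X$. Let $\Gamma_\tau$ be the graph on $X\cup N$ formed by the old and new edges with $\bar c\le\tau$. If $x,y\in X$ are connected in $\Gamma_\tau$, then $\lambda(x,y)\le\tau$, so they are adjacent. Hence the number of components of $\Gamma_\tau$ exceeds that of $\Gamma_\tau[X]$ by the number of components that miss $X$. This is one less than the number of components after shrinking $X$, which removes all new edges. By (2),
$$\operatorname{mst}_{\bar c}(X\cup N)-\operatorname{mst}_{\bar c}(X)=\min_F\bar c(F),$$
where $(N,F)$ ranges over augmentations in $P$. By Lemma 2, the cost of a best solution on $X\cup N$ exceeds that of a best solution on $X$ by $-\max_F g(N,F)>0$.

c) Necessity follows from b). For sufficiency, apply a) to obtain a tree containing $v$ and $w$. If it misses $e$, insert $e$. The resulting cycle contains another edge of the cut of $e$, and this edge costs at least $c_e$. Remove it. □

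### 2.2 Contraction

When an edge is contracted, its cost has to be charged to vertices. In [6, Corollary 7] one terminal pays. The next result allows the charge to be distributed.

**Corollary 4.** *Let $e=\{v,w\}\in M$, and let $q:V\to\mathbb Q_{\ge0}$ satisfy $q(V)=c_e$. Put $Z:=\{v,w\}\cup\{z\mid q_z>0\}$. Assume that*

1. *every closed set meeting $Z$ contains $v$ and $w$;*
2. *every set that is closed for the weights $p-q$ and contains $v$ and $w$ contains $Z$.*

*Let $P'$ arise by using the weights $p-q$ and contracting $e$, with the weights of its ends added. Then $\operatorname{opt}(P)=\operatorname{opt}(P')+c_e$.*

*Proof.* By Theorem 3 and condition 1, some optimal solution of $P$ either avoids $Z$ or contains $e$. In both cases its image in $P'$ costs at most $\operatorname{opt}(P)-c_e$.

Conversely, let $S'$ be optimal for $P'$. If it avoids the merged vertex, its cost in $P$ is at most $\operatorname{opt}(P')+q(V)$. Otherwise, undo the contraction and insert $e$. For the weights $p-q$, this tree costs $\operatorname{opt}(P')+c_e$. By Theorem 3 a) and condition 2, it can be enlarged at no extra cost to contain $Z$. Its costs for $p$ and $p-q$ then coincide. □

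For $q_v=c_e$, condition 2 is trivial, and the merged vertex has weight $p_v+p_w-c_e$. This weight may be negative. If $q\le p$, then $P'$ is an ordinary PCSTP.

## 3 Reduction Tests

Two observations allow Theorem 3 to be applied through simpler instances.

**Lemma 5.** *Let $X$ be closed, and let $H$ be a subgraph that meets $X$ and has bonuses at most those of $P$. Then $X\cap V(H)$ is closed in $H$.*

*Proof.* An augmentation in $H$ is an augmentation of $X$ in $P$. By the first line of (3), its gain in $P$ is at least as large. □

Let $T_0$ be a set of vertices that lie in every closed set, such as the terminals of an SPG. For $e\in M$, define $P_e$ as follows. For every edge $f=\{y,t\}\ne e$ with $y\notin T_0$ and $t\in T_0$, raise both $c_f$ and $p_y$ by $D_f$. Retain only $e$ in the cut system.

**Lemma 6.** *Every closed set of $P$ is closed in $P_e$.*

*Proof.* Consider an augmentation $(N,F)$ of a set containing $T_0$. In $P_e$, the modification for $f=\{y,t\}$ adds $D_f$ to the gain if $y\in N$ and $f\notin F$, and adds zero otherwise. This is exactly the contribution of its bonus in $P$. Dropping the remaining bonuses cannot increase the gain. □

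### 3.1 Tests Based on One Cut

Fix $e=\{v,w\}$ and $\beta$ with $c_e\le\beta\le b_e$. A *configuration* consists of two vertex-disjoint connected subgraphs $H_v\ni v$ and $H_w\ni w$, called its *sides*. Let $H$ be their union together with $e$, equipped with the cut system $(\{e\},\beta)$.

Let $u\in\{v,w\}$ and $X\subseteq V(H_u)$. The *value* of a tree $Q$ is $p(V(Q))-c(E(Q))$. A *link* to $X$ consists of a tree $Q\subseteq H_u-X$ containing $u$ and an edge $f$ of $H_u$ from $Q$ to $X$. Its *cost* is $c_f$ minus the value of $Q$. Define

- $a_u(X)$ as the largest value of a tree in $H_u-X$ containing $u$;
- $r_u(X)$ as the least cost of a link to $X$.

If $u\in X$, set $a_u(X):=-\infty$ and $r_u(X):=0$, and regard the link as empty. Set $r_u(\emptyset):=\infty$. Links generalize the device, used in [4, 7], of following a path only until it meets the solution.

**Theorem 7.** *Let $z\in V(H)$. Every closed set of $H$ containing $z$ contains $v$ and $w$ if and only if, for all $X\subseteq V(H_v)$ and $Y\subseteq V(H_w)$ with $z\in X\cup Y$, at least one of the following holds:*
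$$r_v(X)+c_e+r_w(Y)\le\beta,\tag{4}$$
$$r_v(X)+c_e\le a_w(Y),\tag{5}$$
$$r_w(Y)+c_e\le a_v(X).\tag{6}$$

*Proof.* Let $X\cup Y$ contain $z$ but not both $v$ and $w$. If (4) holds, two cheapest links form an augmentation of gain $D_e-r_v(X)-r_w(Y)\ge0$. If (5) holds, a cheapest link at $v$, the edge $e$ and a best tree at $w$ form an augmentation of nonnegative gain. The case (6) is symmetric. In each case $X\cup Y$ is not closed.

Conversely, suppose that some pair with $z\in X\cup Y$ violates all three inequalities, and choose $X\cup Y$ maximal. Since (4) fails, it does not contain both $v$ and $w$. We show that it is closed.

First, suppose that a tree $R\subseteq H_v-X$ is joined to $X$ by an edge $f$ of $H_v$ and has value at least $c_f$. Put $X':=X\cup V(R)$. Clearly $a_v(X')\le a_v(X)$. Also $r_v(X')\ge r_v(X)$:

- If $v\in X$, both numbers are zero.
- If $v\in V(R)$, then $(R,f)$ is a link to $X$ of nonpositive cost.
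- Otherwise, a link to $X'$ ends in $X$ or in $R$. In the latter case, appending $R$ and $f$ gives a link to $X$ of no greater cost.

Thus $(X',Y)$ also violates (4)–(6), contrary to maximality. The same argument applies to $H_w$.

Now take an augmentation $(N,F)$ of $X\cup Y$. By the preceding argument, each of its trees that does not use $e$, counted with its attaching edge, makes a negative contribution. There are three cases.

i) The set $X\cup Y\cup N$ misses $v$ or $w$. Then there is no bonus, and the gain is negative.

ii) It contains both, and $e\notin F$. Discarding the trees that contain neither $v$ nor $w$ leaves two links. The gain is at most $D_e-r_v(X)-r_w(Y)$, which is negative since (4) fails.

iii) We have $e\in F$. By symmetry, assume that the path in $F$ from $w$ to $X\cup Y$ starts with $e$. Discarding the trees that do not use $e$ leaves a link at $v$, the edge $e$, and a tree in $H_w-Y$ containing $w$. The gain is at most $a_w(Y)-r_v(X)-c_e$, which is negative since (5) fails. □

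If the condition of Theorem 7 holds, we say that the configuration *certifies* $z$. Then $z$ implies $e$ in $P$, by Lemma 5 and Theorem 3. If it fails, Theorem 3 b), applied to $H$, gives an instance that contains the configuration with raised weights, respects the bound $\beta$, and in which $z$ does not imply $e$. Hence no valid test can do better if it knows only $\beta$, the edges of $H$ with their costs, and lower bounds on the weights of $H$.

Only quadratically many pairs $(X,Y)$ need to be examined. A *chain* for $H_u$ is a sequence
$$V(H_u)=X_0\supset X_1=X_0\setminus\{u\}\supset\dots\supset X_h=\emptyset$$
with numbers $r_i$ and $a_i$ such that:

- $r_0=0$, $a_0=-\infty$ and $r_h=\infty$;
- for $1\le i<h$, the number $r_i$ is the cost of some link to $X_i$, and $X_{i+1}$ arises by deleting from $X_i$ the vertex at which this link ends;
- for $1\le i\le h$, the number $a_i$ is the value of some tree in $H_u-X_i$ containing $u$.

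Chains $(X_i)$ for $H_v$ and $(Y_j)$ for $H_w$ *accept* $z$ if every pair $(X_i,Y_j)$ with $z\in X_i\cup Y_j$ satisfies one of (4)–(6), evaluated with the numbers of the chains.

**Lemma 8.** *a) If two chains accept $z$, then the configuration certifies $z$.*

*b) Let a configuration with sides $H'_v\subseteq H_v$ and $H'_w\subseteq H_w$ certify $z$, and denote its functions by $r'$ and $a'$. Then two chains accept $z$ if both satisfy, for all $i$,*
$$r_i\le r'_u(X_i\cap V(H'_u)),\qquad a_i\ge a'_u(X_i\cap V(H'_u)).\tag{7}$$

*Proof.* a) Given $X$, choose $i$ maximal with $X\subseteq X_i$. We claim that $r_v(X)\le r_i$ and $a_v(X)\ge a_i$. If $i=0$, then $v\in X$ and equality holds. If $i\ge1$, the tree defining $a_i$ avoids $X$. If moreover $i<h$, the link defining $r_i$ ends in $X$ by maximality of $i$, so it is a link to $X$. This proves the claim. Choose $j$ for $Y$ in the same way. An inequality satisfied by $(X_i,Y_j)$ then also holds for $(X,Y)$.

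b) Each of (4)–(6) is preserved when $r$ decreases and $a$ increases. □

**Corollary 9.** *Deciding whether a configuration certifies a vertex is NP-complete, even for $p\ge0$.*

*Proof.* Chains built from optimal links and trees satisfy (7) with $H'=H$. By Lemma 8, chains together with their trees are therefore polynomial-size certificates.

For hardness, let $H_w$ be an SPG instance with terminal set $T\ni w$ and budget $L\ge0$. Give each terminal weight $L+1$ and all other vertices weight zero. Set $H_v:=\{v\}$, $z:=v$, $c_e:=|T|(L+1)-L$ and $\beta:=c_e+c(E(H_w))$. Every $Y\ne\emptyset$ satisfies (4). For $Y=\emptyset$ only (5) can hold, and it holds exactly when $T$ is spanned by a tree of cost at most $L$. □

### 3.2 Polynomial-Time Tests

Condition (7) does not require the subgraphs $H'_u$ to be known. It suffices to find trees that are at least as good as theirs. For this we use the algorithm of Dezfuli, Friggstad, Post and Swamy [1, Theorem 3.1]. They treat walks that start at the root. We repeat their argument because we need further starting points.

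Consider a rooted digraph with arc costs and vertex penalties in $[0,\infty]$. A *walk system* is a sequence of walks, each starting at the root or at a vertex of infinite penalty visited by an earlier walk. Its cost is the cost of its arcs, counted with multiplicity, plus the penalties of the non-root vertices it misses. The cost of an arborescence is defined likewise.

**Lemma 10.** *If some walk system has finite cost, one can find in cubic time an arborescence at the root that costs no more than any walk system.*

*Proof.* We use induction on the number of vertices. For each non-root vertex $y$, let $\theta_y$ be the minimum of its penalty and the costs of its entering arcs. Subtract $\theta_y$ from all these numbers. Every arborescence becomes cheaper by exactly $\sum_y\theta_y$, and every walk system by at least this amount. It thus suffices to treat the modified instance.

Suppose that a non-root vertex $y$ now has penalty zero. Delete it, and give each arc $(x,x')$ the smaller of its own cost and the cost of the path $x,y,x'$. No walk starts at $y$, so every walk system can be shortcut at no extra cost. The recursively computed arborescence expands to a subgraph that is reachable from the root and is no more expensive. Take a spanning arborescence of this subgraph.

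Otherwise, choose an entering arc of cost zero for each non-root vertex. These arcs form a spanning arborescence of cost zero, or they contain a cycle. In the latter case, contract the cycle and add up its penalties. Infinite penalties stay infinite, so walk systems map to walk systems of no greater cost. The recursively computed arborescence can be expanded along the cycle for free.

Each step removes a vertex and takes quadratic time. □

Call a configuration *$k$-branched* if each side is a tree with at most $k$ vertices of degree at least three, not counting $v$ and $w$. The *canonical configuration* has $\beta=b_e$ and $H_u=G[C_u]$. Here $C_u$ is the set of vertices reachable from $u$ in $G-e$ by edges cheaper than $b_e$.

**Theorem 11.** *Fix $k\ge0$. For a given configuration, chains with the following properties can be computed in time $O(m+n^{k+4})$.*

*a) They accept every vertex that is certified by a $k$-branched configuration contained in the given sides.*

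*b) Suppose that the given configuration is canonical. Let $z$ be certified by any $k$-branched configuration in $G$, with any bound $\beta'\le b_e$. If $z\in\{v,w\}$, or if all edges of its two trees are cheaper than $b_e$, then the chains accept $z$.*

*Proof.* a) Given $X_i$ with $i\ge1$, bidirect $H_u-X_i$ and root it at $u$. Give each vertex $y$ the penalty $\max\{p_y,0\}$, and add $\max\{-p_y,0\}$ to its entering arcs. The cost of an arborescence is then a constant minus the value of its underlying tree.

For each set $B$ of at most $k$ non-root vertices, make the penalties on $B$ infinite and apply Lemma 10. The best tree found defines $a_i$. If $X_i\neq\emptyset$, repeat this with an additional sink of infinite penalty, entered by the edges to $X_i$. The best result defines $r_i$ and $X_{i+1}$.

A tree or link in a $k$-branched configuration splits into paths that start at $u$ or at one of its at most $k$ other branch vertices. If $B$ is the set of these vertices, the paths form a walk system. Hence (7) holds for all such configurations simultaneously, and Lemma 8 b) applies. There are $O(n^{k+1})$ calls to Lemma 10.

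b) Raising $\beta'$ to $b_e$ preserves certification. Trees whose edges are all cheaper than $b_e$ lie in the canonical sides, so a) covers this case.

By symmetry, it remains to treat $z=v$. Let $H'_w$ be the side at $w$. Certification then says that every $Y\subseteq V(H'_w)$ satisfies
$$r'_w(Y)\le\beta'-c_e\quad\text{or}\quad a'_w(Y)\ge c_e.\tag{8}$$
Let $H''$ be the component of $w$ in the subgraph of $H'_w$ induced by its vertices in $C_w$. For $Y\subseteq V(H'')\setminus\{w\}$, apply (8) to $Y\cup(V(H'_w)\setminus V(H''))$. The tree obtained lies in $H''$. If it belongs to a link ending outside $H''$, then the last edge costs at least $b_e\ge\beta'$, so the tree has value at least $c_e$. Thus (8) holds in $H''$. Apply a) to the sides $\{v\}$ and $H''$. □

We call this procedure the **Chain** (**CH$_k$**) test. By Lemma 6, it may also be run with the costs and weights of $P_e$, on sides chosen in $P$.

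### 3.3 Tests Based on All Cuts

On a tree, for example a minimum spanning tree of $G$, all bonuses can be used together.

**Theorem 12.** *Let $H\subseteq G$ be a tree that carries the bonuses of $P$. For distinct $z,w\in V(H)$, one can decide in time $O(n^2\log n)$ whether $H$ has a closed set containing $z$ but not $w$. The same time suffices for all pairs $z,w$ adjacent in $H$ together.*

*Proof.* Root $H$ at $w$, and let $H^u$ be the subtree at $u$. If $X$ is closed and $K$ is the component of $w$ in $H-X$, then $V(H)\setminus K$ is closed as well. We may therefore assume that $X$ contains all descendants of its members. Gains add up over the components of $H[N]$, so only connected sets $N$ need to be considered.

For $u\notin X$, consider connected sets $N\subseteq V(H^u)\setminus X$ containing $u$. Let $\psi_u$ be the largest gain of an augmentation with such an $N$, or $-\infty$ if there is none. Let $\varphi_u$ be the largest value of (3) when $F$ instead attaches $N\setminus\{u\}$ to $X\cup\{u\}$. Then $X$ is closed if and only if $\psi_u<0$ for all $u\notin X$. Put $\varphi_u=\psi_u=0$ for $u\in X$.

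For a child $y$ of $u\notin X$, joined to $u$ by $f$, define
$$\alpha_y:=\max\{0,\ \varphi_y-c_f,\ \psi_y+D_f\},\qquad\gamma_y:=\psi_y-c_f.$$
The terms of $\alpha_y$ correspond to omitting $y$, attaching it through $u$, and attaching it from below. The number $\gamma_y$ corresponds to attaching $u$ through $y$. Hence
$$\varphi_u=p_u+\sum_y\alpha_y,\qquad\psi_u=p_u+\max_y\Big(\gamma_y+\sum_{y'\ne y}\alpha_{y'}\Big)=\varphi_u-\min_y(\alpha_y-\gamma_y).\tag{9}$$
Both numbers are nondecreasing in the pairs $(\varphi_y,\psi_y)$.

Call a pair *attainable* at $u$ if it arises from a choice of $X$ on $H^u$ such that $u\notin X$, all $\psi$-values outside $X$ are negative, and $z\in X$ if $z\in V(H^u)$. We compute lists $L_u$ with the following invariant: in the componentwise order, every attainable pair is at least some listed pair, and every listed pair is at least some attainable pair.

Set $L_z:=\emptyset$, and $L_u:=\{(p_u,-\infty)\}$ for every other vertex without children. For the remaining $u$, the *options* of a child $y$ are $L_y\cup\{(0,0)\}$. Let $\theta$ range over the values $\alpha-\gamma$ of all options. For each child, select an option of least $\alpha$ subject to $\alpha-\gamma\ge\theta$. If every child has one, put $\varphi:=p_u+\sum\alpha$ and list $(\varphi,\varphi-\theta)$, provided that $\varphi-\theta<0$.

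By (9) and induction, each listed pair is at least an attainable one. Conversely, take an attainable pair and replace the pairs of the children outside $X$ by listed pairs below them. For $\theta=\min_y(\alpha_y-\gamma_y)$, the procedure lists a pair that is no larger. This proves the invariant, so the required closed set exists exactly when $L_w\ne\emptyset$.

By induction $|L_u|\le2|V(H^u)|-1$. Each list is computed in time $O(n\log n)$ by sorting the options and sweeping $\theta$ downwards. For adjacent pairs, compute one list for each orientation of each edge, without a constraint on $z$. Each query then needs one further step at $w$, in which the child $z$ has only the option $(0,0)$. □

Combined with Lemma 5 and Corollary 4, this gives the **All Cuts** (**AC**) test: an edge of $M$ in $H$ can be contracted if no closed set of $H$ contains exactly one of its ends.

## 4 Comparison with Previous Tests

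The earlier tests use a configuration formed by two walks. For a walk $Q_u$ starting at $u$, put $\nu_u:=p(V(Q_u))-c(E(Q_u))$. For each vertex $x$ on the walk, take the initial segment up to the first visit of $x$, and subtract the weights of its vertices other than $x$ from the cost of its edges. Let $s_u\ge0$ be the largest number obtained. Vertices and edges are counted once.

**Corollary 13.** *Let $Q_v$ and $Q_w$ be vertex-disjoint walks with*
$$s_v+c_e+s_w\le\beta\quad\text{and}\quad s_v+c_e\le\nu_w.$$
*Then their configuration certifies every vertex of $Q_v$. If also $c_e\le\nu_v$, it certifies $w$.*

*Proof.* We have $a_u(\emptyset)\ge\nu_u$. For $X\ne\emptyset$, following $Q_u$ until it meets $X$ gives $r_u(X)\le s_u$. If $z\in X$, then (4) holds for $Y\ne\emptyset$ and (5) holds for $Y=\emptyset$. If $w\in Y$, then $r_w(Y)=0$, so (4) holds for $X\ne\emptyset$ and (6) holds for $X=\emptyset$. □

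Collecting prizes along initial segments is the idea of the left-rooted distance of [4]. By the remark after Theorem 7, any valid condition that uses only one cut bound and the costs and prize lower bounds of two such walks is contained in Theorem 7.

### 4.1 Prize-Collecting Steiner Tree Problem

Assume the hypotheses of Theorem 1, and take shortest paths $Q_v$ from $v$ to $t_i$ and $Q_w$ from $w$ to $t_j$. Both are shorter than $\beta$, so the only edge of $\delta(W)$ they could use is $e$. Each has both ends on the same side of the cut and therefore does not cross it. In particular, they are disjoint.

We have $s_v\le d(t_i,v)$, $s_w\le d(w,t_j)$, $\nu_v\ge p_{t_i}-d(t_i,v)$ and $\nu_w\ge p_{t_j}-d(w,t_j)$. By (1) and Corollary 13, the vertices $t_i$, $v$ and $w$ are certified.

Moreover, every closed set containing $v$ contains $t_i$, even after $p_{t_i}$ is lowered by $c_e$. Otherwise, following $Q_v$ from $t_i$ until it meets the set would give an augmentation of nonnegative gain. Theorem 1 now follows from Theorem 3, and the associated contraction is Corollary 4 with $q_{t_i}=c_e$. By Theorem 11 b), one run of CH$_0$ for $e$ covers all choices of $W$, $t_i$ and $t_j$.

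Even two shortest paths give more than Theorem 1. Apply Corollary 13 twice, each time with one trivial walk, and take $q_v=c_e$. It follows that $e$ can be contracted, possibly creating a negative weight, as soon as
$$\max\{d(t_i,v),d(w,t_j)\}+c_e\le\beta,\qquad d(t_i,v)+c_e\le p_{t_i},\qquad d(w,t_j)+c_e\le p_{t_j}.$$
The sum of the two distances in (1) is no longer needed.

### 4.2 Steiner Tree Problem

The contraction test of [5] includes $e=\{v,w\}$ if there are distinct terminals $t_i,t_j$ with
$$s_p(v,t_i)+c_e+s_p(w,t_j)\le b',\tag{10}$$
where $b'$ is the bottleneck distance between $t_i$ and $t_j$ in $G-e$. The implied bottleneck Steiner distance $s_p$ is attained by a concatenation of walks without inner terminals. On every subwalk of these walks, it bounds the edge cost minus the implied profits of the inner vertices. The implied profit of a non-terminal is the *largest* bonus of an incident edge that leads to a terminal and is not on the walk.

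Assume (10). All edges of the two concatenations are cheaper than $b'$. From each concatenation, keep the piece from its last visit to $\{v,w\}$ up to the next terminal. In the graph formed by the edges of $G-e$ cheaper than $b'$, one piece lies in the component of $t_i$ and the other in that of $t_j$. These components differ. Hence the pieces are disjoint, they start at different ends of $e$, and $b_e\ge b'$.

In $P_e$, each inner vertex of a piece is credited with the *sum* of the bonuses of its unused edges to terminals. The two numbers $s_u$ are therefore bounded by the two distances in (10). The numbers $\nu_u$ are large, because both pieces end in terminals. By Corollary 13 a terminal is certified, and by Lemma 6 and Theorem 3 the edge $e$ lies in a minimum Steiner tree. So the new criterion contains (10). If the pieces are paths, CH$_0$ on $P_e$, with the canonical sides of $P$, already finds the inclusion.

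### 4.3 Strictness

Consider a wheel with a hub of weight zero and $\ell\ge5$ rim vertices. Spokes cost 4 and rim edges cost 6. Every spoke $e$ has $b_e=6$ and bonus 2.

First, let the rim vertices be the terminals of an SPG. For a spoke, the left side of (10) is at least 8 and the right side is at most 6. For a rim edge, the left side is at least 6 and the right side is 4. Thus (10) applies to no edge. For a spoke $e$, however, the hub has weight $2(\ell-1)\ge8$ in $P_e$, and the other spokes cost 6. The trivial walk at the rim end of $e$ and one other spoke give $s_v=s_w=0$. Hence CH$_0$ includes every spoke.

Second, give each rim vertex the prize 5. Theorem 1 applies to no edge, since distinct terminals have distance at least 6. In fact, no configuration in this instance certifies the rim end $v$ of a spoke $\{v,w\}$: the sets $X=V(H_v)$ and $Y=V(H_w)\setminus\{w\}$ violate (4)–(6). So every one-cut test of the above kind fails, whatever walks or trees it uses.

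Now take the tree formed by the spokes. A set of $j\ge1$ rim vertices can be augmented by all remaining vertices with gain
$$(\ell-j)(5-4)-4+2(j-1)=\ell+j-6\ge0.$$
A set containing the hub gains 1 from each missing rim vertex. Hence $V$ is the only closed set. The AC test succeeds on every spoke, and the star of spokes is optimal.

## 5 Conclusions and Outlook

Closed sets describe exactly the inclusions that survive raising prizes and adding edges within given cut bounds. The resulting criterion strictly contains the inclusion theorem of [6] and the contraction test of [5]. It is NP-hard to evaluate in general, but the polynomial-time tests CH$_0$ and AC already find inclusions that these earlier tests miss.

The new tests have not been implemented, so no claim is made about their effect on benchmark instances. Lemma 8 a) holds for chains built by any heuristic, which leaves room for faster variants. It remains open whether one polynomial-time test can combine the free choice of trees in Theorem 11 with the simultaneous use of all cuts in Theorem 12.
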